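# Input-Independence in Function-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Martin and Stephan defined legitimate schemes for presenting a function to a learner and showed that learnability depends on the scheme. We ask which classes are learnable under *every* legitimate scheme. There is one recoding of functions, by parities of three bits, after which every scheme is as good as the graph, up to a single exceptional function. It follows that a class has an input-independent recoding iff it is learnable from the graph and discrete. In contrast, all its recodings are input-independent iff it is finitely learnable with the halting problem. The same condition characterizes learnability by one machine which queries the scheme. For teams of $n$ learners, the exact worst-case cost of input-independence after recoding is $n+1$ learners, or $2n$ if the team has to be found effectively from the scheme.

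**Keywords.** Inductive inference; recursion theory; data presentation; separating codes; team learning.

**Mathematical Subject Classification.** 68Q32; 03D20.

## 1 Introduction to input-dependence

In Gold's model of inductive inference [4], an algorithm reads an infinite list of data about an unknown recursive function and has to settle on a program for it. Usually the data are the points of the graph. Jain, Martin and Stephan [5] proposed a general notion of a legitimate presentation scheme and compared four instances: the graph $E$, its complement $D$, the undergraph $L$ and the overgraph $G$. Two of their examples behave very differently.

- The eventually constant functions can be learnt by enumeration from the graph, but neither from the undergraph nor from the overgraph.
- The functions $f$ with $\varphi_{f(0)}=f$ can be learnt from all four kinds of data, and indeed under every legitimate scheme.

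This suggests a question which does not seem to have been studied. Which classes are learnable however they are presented? In particular, is self-description the only way to achieve this?

The answer depends on how much the learner knows about the scheme. If it can only query the scheme, then self-description, understood in a wide sense, is the only way (Theorem 12). If it may be tailored to the scheme, then every discrete learnable class becomes input-independent after one fixed and reversible recoding. Without discreteness, each scheme loses at most one function (Theorems 8 and 9).

The closest earlier result is the doubling trick of [5, Remark 10], which makes $E$, $D$, $L$ and $G$ equally powerful on $\{0,1\}$-valued functions. It fails as soon as $L$ and $G$ are mixed (Example 4). A related line of work is robust learning [3, 6, 7], where the functions are transformed and the presentation is fixed. There the aim is to rule out self-description, and Ott and Stephan [7] showed that a sufficiently uniform version leaves only learning by enumeration. Here the most uniform version leaves only self-description.

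## 2 Learning total functions from all representations

We use the standard notation $\varphi_e$, $W_e$, $W_{e,s}$, $K$ and $K'$; see [11]. $REC$ is the class of recursive functions, and all classes to be learnt are subsets of $REC$. The pairing function is a bijection with $\langle j,k\rangle\ge k$. We write $f[n]$ for the first $n$ values of $f$ and $\alpha\prec f$ if the string $\alpha$ is a prefix of $f$. A datum $(a,y)$ lies in *column* $a$. A *text* for a set lists its elements in any order, possibly with repetitions and pauses $\#$. A *learner* is a recursive function from finite sequences of data and pauses to indices.

**Definition 1** (following [5]). A *scheme* $U$ is a uniformly recursive family of sets $U_{a,b}\subseteq\mathbb N$ with a recursive *decoder* which, given $a$ and any text for $U_{a,b}$, converges to $b$. Put
$$U_f=\{(a,y): y\in U_{a,f(a)}\}.$$
A learner *$U$-learns* $f$ if on every text for $U_f$ it converges to an index for $f$. We write $S\in U$ if one learner $U$-learns all members of $S$. We write $S\in[1,n]U$ if there are $n$ learners such that, for every $f\in S$ and every text for $U_f$, at least one of them converges to an index for $f$.

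The schemes $E$, $D$, $L$ and $G$ are given by $\{b\}$, $\mathbb N\setminus\{b\}$, $\{y:y<b\}$ and $\{y:y>b\}$, respectively.

**Definition 2.** A class $S$ is

- *input-independent* if $S\in U$ for every scheme $U$;
- *uniformly input-independent* if a program for a $U$-learner of $S$ can be computed from programs for $U$ and its decoder;
- *black-box input-independent* if one oracle machine is a $U$-learner of $S$ whenever its oracles are a scheme $U$ and its decoder.

Each notion implies the one before it. The same terms are used for teams.

**Definition 3.** A *recoding* is a recursive operator $\Theta$ which maps all total functions to total functions and for which there is a Turing functional $\Theta^{-1}$ with $\Theta^{-1}(\Theta f)=f$ for all $f$. It is *$k$-local* if from $a$ one can compute a set $I_a$ of at most $k$ arguments such that $\Theta f(a)$ depends only on the values of $f$ on $I_a$.

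A class is *discrete* if each member has a prefix shared by no other member. A class $S$ is in $Fin[A]$ if some algorithm, given $A$ and any $f\in S$ as oracles, halts with an index for $f$.

We regard $Fin[K]$ as self-description in the wide sense: a finite part of the function names a program for it, and the name can be deciphered in the limit.

**Example 4.**

- For recursive $h$, let $\mathrm{Top}^h_{a,h(a)}=\mathbb N$ and $\mathrm{Bot}^h_{a,h(a)}=\emptyset$. For $b\ne h(a)$, let $\mathrm{Top}^h_{a,b}=\mathrm{Bot}^h_{a,b}=\{b\}$. Both families are schemes. The decoder outputs $b$ if it has seen exactly one number $b$, and $h(a)$ otherwise.
- The doubling trick replaces a $\{0,1\}$-valued $f$ by the function $g$ with $g(2x)=f(x)$ and $g(2x+1)=1-f(x)$. Present the even columns by $L$ and the odd ones by $G$. Then the data for $g$ amount to a text for $\{x:f(x)=1\}$. By Gold's argument [4], the doubled eventually constant functions are not learnable under this scheme, even after finitely many are removed.

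**Remark 5.** The following standard facts are used throughout. The first two hold uniformly relative to oracles.

(a) If $R(T,c)$ is a $\Sigma^0_2$ condition on a text $T$ and a number $c$, then a solution $c$ can be found in the limit from $T$ whenever one exists. To do so, keep the least unrefuted pair consisting of $c$ and an existential witness. By means of the decoder, "$\alpha\prec f$" is such a condition on a text for $U_f$.

(b) Nonemptiness of a $\Pi^0_1$ class in Cantor space is a $\Pi^0_1$ condition, and projections of such classes are $\Pi^0_1$ classes. If such a class has exactly one member, this member can be computed from an index of the class.

(c) Call $\sigma$ *stable* for $M$ on a set $A$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ with data from $A$. Call it *stabilizing* if in addition its own data are from $A$. If $M$ $U$-learns $f$, then it has a stabilizing sequence on $U_f$, and on every such sequence it outputs an index for $f$ [1]. In a successful team at least one member has a stabilizing sequence, as otherwise there is a text on which all members diverge.

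(d) A text for $U_f$ can be computed from $f$, so $U\subseteq E$. Recodings preserve, in both directions, discreteness and membership in $[1,n]E$ and $Fin[A]$. For $n\ge1$, adding one recursive function to a class in $[1,n]E$ gives a class in $[1,n]E$: conjecture that function until it is refuted.

## 3 The Basic Characterization

Let $F_0,F_1,\dots$ be an effective list of the nonempty sets of at most three natural numbers. For $X\in\{0,1\}^{\mathbb N}$ put
$$X^*(a)=\sum_{i\in F_a}X(i)\bmod 2 .$$
Let $\chi_f(\langle x,y\rangle)$ be $1$ if $f(x)=y$ and $0$ otherwise. The *parity recoding* is $\Gamma f=(\chi_f)^*$. It is 3-local, and it is a recoding because the singletons occur among the $F_a$.

Fix a scheme $U$. Since it has a decoder, $U_{a,0}\ne U_{a,1}$. Let $w(a)$ be the least number in exactly one of these sets, and let $r(a)\in\{0,1\}$ be such that $w(a)\in U_{a,r(a)}$. Both functions can be computed by querying $U$. For $\{0,1\}$-valued $g$,
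$$(a,w(a))\in U_g\iff g(a)=r(a).\tag{1}$$
So in each column the scheme confirms one of the two values, but the scheme chooses which. Define
$$X\sqsubseteq Y\iff\forall a\,\bigl(X^*(a)=r(a)\Rightarrow Y^*(a)=r(a)\bigr).$$
This is a $\Pi^0_1$ partial order on Cantor space. Its strict part is written $\sqsubset$.

The next result says that this order is almost trivial, whatever $r$ is. Its first step verifies that the parities form a $(2,2)$-separating system, a known notion from the theory of asynchronous circuits and codes [2, 9].

**Proposition 6.**

1. *If $X_1\sqsubset Y_1$ and $X_2\sqsubset Y_2$, then $X_1=X_2$ or $Y_1=Y_2$. In particular, there is no chain of three elements.*
2. *There is a recursive $Z$ such that $X\sqsubset Y$ implies $X=Z$ or $Y=Z$.*

**Proof.** For item 1, suppose that $X_1\ne X_2$ and $Y_1\ne Y_2$. Working over the field with two elements, put
$$v_0=X_1+Y_1,\qquad v_1=X_1+Y_2,\qquad v_2=X_2+Y_1 .$$
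The four vectors
$$v_0,\qquad v_0+v_1=Y_1+Y_2,\qquad v_0+v_2=X_1+X_2,\qquad v_0+v_1+v_2=X_2+Y_2$$
are nonzero. Hence every linear form which vanishes on all triples $(v_0(i),v_1(i),v_2(i))$ also vanishes on $(1,0,0)$. So $(1,0,0)$ is in the span of these triples, and is therefore a sum of at most three of them. If $F_a$ is the corresponding set of positions, then
$$X_1^*(a)=Y_2^*(a)\ne Y_1^*(a)=X_2^*(a).$$
If $r(a)=X_1^*(a)$, this contradicts $X_1\sqsubseteq Y_1$. Otherwise it contradicts $X_2\sqsubseteq Y_2$. A chain of three elements is excluded by applying this to its two consecutive pairs.

For item 2, any recursive $Z$ will do if there are no strict pairs. Otherwise, all strict pairs have the same lower element or all have the same upper element. Indeed, if two pairs have different lower elements, they share their upper element. Every further pair differs from one of them in its lower element, so it shares that upper element too.

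Let $Z$ be the common element. Fix $i$ and $c$ such that
$$\{(X,Y):X\sqsubseteq Y,\ X(i)=c,\ Y(i)\ne c\}$$
is nonempty. One projection of this $\Pi^0_1$ class is $\{Z\}$, so $Z$ is recursive. □

**Proposition 7.** *Let $M$ be a learner, and fix one of the following conditions on $f$:*

1. *$\chi_f\ne Z$;*
2. *$\chi_f$ is maximal for $\sqsubseteq$;*
3. *$\chi_f$ is not maximal for $\sqsubseteq$.*

*There is a learner $M'$ which $U$-learns $\Gamma f$ whenever $f$ satisfies this condition and $M$ converges on $(0,f(0))\,(1,f(1))\dots$ to an index for $f$. For conditions 2 and 3, $M'$ can be taken to be one oracle machine which works for all $U$.*

**Proof.** Let $X=\chi_f$ and let $T$ be a text for $U_{\Gamma f}$. By (1), the class $P=\{Y:X\sqsubseteq Y\}$ consists of those $Y$ with $Y^*(a)=r(a)$ whenever $(a,w(a))$ occurs in $T$. So $P$ is a $\Pi^0_1$ class relative to $T$. Applying (1) to $F_a=\{i\}$ shows that "$X(i)=c$" is a $\Sigma^0_2$ condition on $T$. In each case we find, in the limit, an index for $\{X\}$ as a $\Pi^0_1$ class relative to $T$.

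Under condition 1, find $i$ with $X(i)\ne Z(i)$. As $P\subseteq\{X,Z\}$, we have
$$\{Y\in P:Y(i)\ne Z(i)\}=\{X\}.$$

Under condition 2, $P=\{X\}$ already.

Under condition 3, find $i$ and $c$ such that $X(i)=c$ and some $Y\in P$ has $Y(i)\ne c$. This is possible by Remark 5(a,b). The class
$$\{Y_0\in P: Y_0(i)=c\ \wedge\ \exists Y_1\,(Y_0\sqsubseteq Y_1\wedge Y_1(i)\ne c)\}$$
is $\Pi^0_1$ relative to $T$ and contains $X$. Any other member would give a chain $X\sqsubset Y_0\sqsubset Y_1$.

On input $T[s]$, the learner $M'$ takes its current index for $\{X\}$ and runs the procedure of Remark 5(b) for $s$ steps. It reads off the longest available prefix of $f$ and gives it to $M$. It then converts the answer $e$ into a program for $\Gamma\varphi_e$ which depends only on $e$. Once the index for $\{X\}$ has settled, the prefixes are correct and their lengths tend to infinity. So $M'$ converges as required. Under conditions 2 and 3 the scheme is used only to compute $r$ and $w$. □

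We can now state the main result.

**Theorem 8.** *For every scheme $U$ there is a recursive function $z$ such that, for all $S\subseteq REC\setminus\{z\}$ and all $n\ge1$,*
$$\Gamma(S)\in[1,n]U\iff S\in[1,n]E .$$
*In particular, $\Gamma(S)\in U$ iff $S\in E$.*

**Proof.** If $Z=\chi_z$ for a function $z$, then $z$ is recursive; take this $z$. Otherwise take any recursive $z$. The implication from right to left follows by applying Proposition 7, with condition 1, to each member of the team. The converse follows from Remark 5(d). □

For example, under every scheme one can learn the parity recodings of all primitive recursive functions, with at most one exception. The proof of the next theorem shows that no recoding can avoid the exception.

**Theorem 9.** *For a class $S$, the following statements are equivalent.*

1. *$\Theta(S)$ is input-independent for some recoding $\Theta$;*
2. *$\Gamma(S)$ is input-independent;*
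3. *$S$ is $E$-learnable and discrete.*

**Proof.** Item 2 implies item 1 trivially.

Assume item 1. Then $S\in E$ by Remark 5(d). Let $f\in S$ and $h=\Theta f$. Let $M$ be a $\mathrm{Top}^h$-learner of $\Theta(S)$, with a stabilizing sequence $\sigma$ on $\mathrm{Top}^h_h=\mathbb N\times\mathbb N$. If $g\in S$ shares a long enough prefix with $f$, then $\Theta g$ agrees with $h$ on the columns occurring in $\sigma$. So $\sigma$ is stabilizing on $\mathrm{Top}^h_{\Theta g}$ too. Thus $M(\sigma)$ is an index for both $\Theta f$ and $\Theta g$, and $g=f$. This gives item 3.

Assume item 3. Given $U$, take $z$ from Theorem 8 and a $U$-learner $M$ of $\Gamma(S\setminus\{z\})$. If $z\notin S$, we are done. Otherwise fix a prefix $\alpha$ of $\Gamma z$ shared by no other member of $\Gamma(S)$. Output a fixed index for $\Gamma z$ whenever the decoder's current guesses for the first $|\alpha|$ values equal $\alpha$, and follow $M$ otherwise. This $U$-learns $\Gamma(S)$. □

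Jain, Martin and Stephan also vary the type of the hypotheses. For schemes $U$ and $V$, a *$UV$-learner* of $g$ reads a text for $U_g$ and converges to an r.e. index for $V_g$. The parity recoding removes this dependence as well.

**Corollary 10.** *Let $U$ and $z$ be as in Theorem 8, let $V$ be any scheme and let $z\notin S$. Then $\Gamma(S)$ is $UV$-learnable iff $S\in E$.*

**Proof.** A program for $g$ yields an r.e. index for $V_g$, so one direction follows from Theorem 8.

Conversely, given the graph of $f\in S$, one can find in the limit an r.e. index for $V_{\Gamma f}$, and hence a program for a text for this set. Let $Z$ be given by Proposition 6 for $V$. If $\chi_f\ne Z$, one also finds $i$ with $\chi_f(i)\ne Z(i)$. The proof of Proposition 7 turns these two numbers into a program for $f$. So $S$ without at most one function is in $E$, and hence $S\in E$. □

The number three in the definition of $\Gamma$ cannot be lowered. For any function $m$, let $S_m$ consist of the functions $f_j=j\,0^\infty$ and $g_j$, for $j\in\mathbb N$. Here $g_j$ is obtained from $f_j$ by changing the value at $x_j=\langle j,m(j)\rangle+1$ to $1$. The class $S_m$ is discrete, and it is $E$-learnable because its members are almost everywhere $0$.

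**Proposition 11.** *Let $m$ dominate all total $K$-recursive functions. For every 2-local recoding $\Theta$ there is a scheme under which no cofinite subclass of $\Theta(S_m)$ is learnable.*

**Proof.** Put $h(a)=\Theta f_j(a)$ if $I_a$ has a largest element of the form $\langle j,k\rangle+1$, and $h(a)=0$ otherwise. Then $h$ is recursive.

Suppose that $\Theta g_j(a)\ne\Theta f_j(a)$, so that $x_j\in I_a$. If $x_j=\max I_a$, then $h(a)=\Theta f_j(a)$. Otherwise $I_a$ consists of two positive arguments. All the $f_i$ vanish there, so again $h(a)=\Theta f_j(a)$. Hence
$$\mathrm{Top}^h_{\Theta g_j}\subseteq \mathrm{Top}^h_{\Theta f_j}\quad\text{for all }j.$$

Suppose that $M$ $\mathrm{Top}^h$-learns a cofinite subclass. For almost all $j$, a search with oracle $K$ finds a stabilizing sequence $\sigma_j$ for $M$ on $\mathrm{Top}^h_{\Theta f_j}$. For almost all $j$, the number $m(j)$ exceeds all elements of the sets $I_a$ with $a$ a column occurring in $\sigma_j$. Then $\sigma_j$ is also stabilizing on $\mathrm{Top}^h_{\Theta g_j}$, so $M$ fails on $\Theta f_j$ or $\Theta g_j$. This is a contradiction. □

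## 4 Self-Description

Stephan [12] proved that learning from a noisy informant, where true data occur infinitely often and false data finitely often, has the power of $Fin[K]$. The same criterion arises here although all data are true. The first paragraph of the next proof is essentially the easy direction of his theorem.

Theorem 9 shows that $\Gamma$ is a best recoding. There is also a worst one. For $X\in\{0,1\}^{\mathbb N}$, let $\widehat X(n)$ be the number with binary digits $X(0)X(1)\dots X(n)$, and put $\Delta f=\widehat{\chi_f}$.

**Theorem 12.** *For a class $S$, the following statements are equivalent.*

1. *$S\in Fin[K]$;*
2. *$S$ is black-box input-independent;*
3. *$\Theta(S)$ is input-independent for every recoding $\Theta$;*
4. *$\Delta(S)$ is both $L$-learnable and $G$-learnable.*

**Proof.** Assume item 1. Consider the condition that $\alpha\prec f$ and that the $Fin[K]$-algorithm halts with output $e$ after reading only values from $\alpha$. This condition is $\Sigma^0_2$ in the text and the decoder. It has a solution for $f\in S$, and in every solution $e$ is an index for $f$. So Remark 5(a) gives item 2. As recodings preserve $Fin[K]$, item 3 follows too. Item 3 clearly implies item 4.

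*Item 4 implies item 1.* Let $M_L$ and $M_G$ be the two learners. Define the $\Pi^0_1$ classes
$$P_\sigma=\{X:\sigma\text{ is stable for }M_L\text{ on }L_{\widehat X}\},\qquad Q_\tau=\{X:\tau\text{ is stable for }M_G\text{ on }G_{\widehat X}\}.$$
If $X$ is lexicographically below $Y$, then $\widehat X\le\widehat Y$ pointwise. So $P_\sigma$ is lexicographically closed downwards and $Q_\tau$ is closed upwards.

Given $f\in S$ and $K$, search for $\sigma$ with data from $L_{\Delta f}$ and $\tau$ with data from $G_{\Delta f}$ such that $P_\sigma\cap Q_\tau\ne\emptyset$. The search ends, since stabilizing sequences qualify. Comparing $\chi_f$ with a member of the intersection shows that $\chi_f\in P_\sigma$ or $\chi_f\in Q_\tau$. Hence at least one of $M_L(\sigma)$ and $M_G(\tau)$ is an index for $\Delta f$.

Ask $K$ whether these two programs converge to different values somewhere. If so, find such an argument and keep the program which is right there. If not, take a program for their union. Either way we obtain an index for $\Delta f$, and so one for $f$.

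*Item 2 implies item 1.* Let $M$ be the oracle machine and let $f\in S$. Column $a$ of $\mathrm{Bot}^h$ and of its decoder depends only on $h(a)$. Call a pair $(\eta,\sigma)$ a *position* if, for $h\succ\eta$,

- the data in $\sigma$ belong to $\mathrm{Bot}^h_f$ and lie in columns below $|\eta|$;
- $M$, run under $\mathrm{Bot}^h$, halts on $\sigma$ and asks only about columns below $|\eta|$.

The output of this computation is the *value* of the position. A pair satisfying the first condition becomes a position when enough zeros are appended to $\eta$.

Some position has no extension with a different value. Otherwise, as $f$ is recursive, we could effectively build an infinite chain of positions, alternately changing the value and attending to the next pair $(a,y)$. To attend to $(a,y)$, we make $|\eta|>a$ and append the pair to $\sigma$ if it is a correct datum. The chain would give a recursive $h$ and a text for $\mathrm{Bot}^h_f$ on which $M$ diverges.

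Now search for a position $(\eta,\sigma)$ whose value is shared by all extending positions *with data only in columns below $|\eta|$*. Such a position exists by the previous paragraph. Given $f[|\eta|]$, the condition on the extensions is $\Pi^0_1$, so $K$ can test it. Output the value of the position found.

To see that this is right, let $h$ agree with $\eta$ below $|\eta|$ and with $f$ elsewhere. Then $h$ is recursive, and $\mathrm{Bot}^h_f$ has no data in columns from $|\eta|$ on. So on any text for this set which extends $\sigma$, the machine $M$ converges to the value that was output. □

By Theorems 9 and 12, no scheme is so poor that it permits only self-description; Theorem 14 below supplies the classes that show this. The situation changes if the sets $U_{a,b}$ need only be uniformly r.e. The next result also sharpens Stephan's theorem for functions: a single r.e. set of false data does as much harm as arbitrary noise.

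**Theorem 13.** *There is a uniformly r.e. family $N_{a,b}$ with a recursive decoder such that the $N$-learnable classes are exactly those in $Fin[K]$.*

**Proof.** We enumerate a set $J$ of data which is finite in each column and put
$$N_{a,b}=\{y:(a,y)\in J\}\cup\{\langle b,k\rangle:k\in\mathbb N\}.$$
The decoder outputs the first component of the largest number seen. By the first paragraph of the proof of Theorem 12, every class in $Fin[K]$ is $N$-learnable. For a string $\alpha$, put
$$N_\alpha=\{(a,y):a<|\alpha|,\ y\in N_{a,\alpha(a)}\},\qquad N_\alpha^+=N_\alpha\cup\{(a,y):a\ge|\alpha|\}.$$

For each code $n$ of a triple $(i,e,\sigma)$, wait until $\alpha=\varphi_e[n]$ is defined. Then wait for a sequence $\tau$, with data from the part of $N^+_\alpha$ enumerated so far, such that $\varphi_i(\sigma\tau)\!\downarrow\ \ne\varphi_i(\sigma)\!\downarrow$. If one appears, put all data of $\tau$ from columns $a\ge n$ into $J$, and do nothing further for $n$. Only the numbers $n\le a$ contribute to column $a$, so each column of $J$ is finite.

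Let $M=\varphi_i$ $N$-learn $S$. Given $f\in S$ and $K$, search for $\alpha\prec f$ and a sequence $\sigma$ with data from $N_\alpha$ which is stable for $M$ on $N_\alpha^+$. Output $M(\sigma)$. This is correct because $N_\alpha\subseteq N_f\subseteq N_\alpha^+$.

To see that the search ends, let $\sigma$ be stabilizing on $N_f$, let $f=\varphi_e$, and let $n$ code $(i,e,\sigma)$. No action is taken for $n$, since it would place all data of $\tau$ in $N_f$. So $\sigma$ is stable on $N^+_{f[n]}$, and every long enough $\alpha\prec f$ qualifies. □

Since $Fin[K]$ is invariant under recodings, no recoding helps against $N$. So Theorem 8 depends on the requirement in [5] that schemes be uniformly recursive.

## 5 Uniformity and Oracles

A program for a scheme might seem no more useful than the ability to query it. However, the three notions of Definition 2 are all different, even up to recoding. They are told apart by the oracle needed for finite learning: $K$ for the black-box notion, $K'$ for the uniform one, and no fixed oracle for the remaining one.

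**Theorem 14.**

1. *Every uniformly input-independent class is in $Fin[K']$.*
2. *There is a uniformly input-independent class $S$ such that $S\in Fin[A]$ implies $K'\le_T A\oplus K$.*
3. *For every oracle $A$ there is an input-independent class outside $Fin[A]$.*

**Proof.** For item 1, an index $e$ of a total function $h$ yields a $\mathrm{Top}^h$-learner $M_e$ of the class. Given $f$ and $K'$, search for such an $e$ and a sequence $\sigma$ with data from $\mathrm{Top}^h_f$ which is stable for $M_e$ on $\mathbb N\times\mathbb N$. There is a solution with $h=f$, and for every solution $M_e(\sigma)$ is an index for $f$.

For item 3, let $m$ dominate all total $A$-recursive functions. A $Fin[A]$-algorithm for $S_m$ would, for almost all $j$, halt on $f_j$ without reading the value at $x_j$. It would then fail on $g_j$. So $\Gamma(S_m)\notin Fin[A]$, while $\Gamma(S_m)$ is input-independent by Theorem 9.

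For item 2, let $r_u(a)\in\{0,1\}$ and $w_u(a)$ be computed as in Section 3, using program $u$ as the decision procedure for the scheme. Let $t_u(a)$ be the running time of this computation. These functions are partial recursive, and total if $u$ decides a scheme. Split the positive integers into consecutive blocks $B_k=\{a_{k,0},\dots,a_{k,k}\}$.

Define partial recursive functions $\psi_e$ as follows. Let $\psi_e(0)=e$. If $|W_e|>k$, take the least $s$ with $|W_{e,s}|>k$ and put, for $a=a_{k,u}$,
$$\psi_e(a)=\begin{cases}1-r_u(a)&\text{if }t_u(a)\le s;\\ 0&\text{otherwise.}\end{cases}$$
If $W_e$ is infinite, let $f_e=\psi_e$. If $|W_e|=k$, extend $\psi_e$ to a total $f_e$ in the following way. Let $f_e(a_{k,u})$ be $r_u(a_{k,u})$ if this is defined and $0$ otherwise, and let all values after $B_k$ be $2$. Each $f_e$ is recursive. Let $S=\{f_e:e\in\mathbb N\}$.

Given a scheme with program $u$ and a text $T$ for $f\in S$, the learner looks for either of the following.

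- A nonempty string $\alpha$ with $\alpha2\prec f$. It then conjectures $\alpha2^\infty$.
- A number $e$ with $f(0)=e$ and $|W_e|\ge u$ such that, for all $k\ge u$ and $a=a_{k,u}$, if $(a,w_u(a))$ occurs in $T$ then $|W_{e,t_u(a)}|>k$. It then conjectures $\psi_e$.

Both conditions are $\Sigma^0_2$ in $T$. Let $f=f_e$. The first condition has a solution iff $W_e$ is finite, and its conjecture is then right.

The second condition holds iff $W_e$ is infinite. If $|W_e|<u$, it fails by definition. If $|W_e|=k\ge u$, then by (1) it fails at this $k$. If $W_e$ is infinite and $(a,w_u(a))$ occurs in $T$ for $a=a_{k,u}$, then $\psi_e(a)=r_u(a)$. So $t_u(a)$ exceeds the stage $s$ used to define $\psi_e(a)$, and $|W_{e,t_u(a)}|>k$. By Remark 5(a), $S$ is uniformly input-independent.

Suppose that $S\in Fin[A]$. Given $e$, search with $K$ for a number $k=|W_e|$, and in parallel run the $Fin[A]$-algorithm on $\psi_e$. One of the two processes halts. If the first does, $W_e$ is finite. If the second does, it gives an index for $f_e$, since $f_e$ extends $\psi_e$. Then $K$ decides whether $f_e(x)=2$ for some $x>0$, that is, whether $W_e$ is finite. As $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [11], we get $K'\le_T A\oplus K$. □

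## 6 Teams

For a fixed scheme among $E$, $D$, $L$ and $G$, the results of Pitt and Smith [8] on teams carry over [5, Theorem 19]. We now determine how much larger a team must be to cope with all schemes. Discreteness is no longer needed. We use Smith's theorem [10] that $[1,n-1]E\subsetneq[1,n]E$ for $n\ge2$. Ranking learners by the age of their hypotheses and announcing indices on $n$ tracks are standard devices in this area.

**Theorem 15.** *Let $n\ge1$.*

1. *If $S\in[1,n]E$, then $\Gamma(S)\in[1,n+1]U$ for every scheme $U$. Moreover, one black-box team of $2n$ machines learns $\Gamma(S)$ under all schemes.*
2. *There is a class $S\in[1,n]E$ such that, for every recoding $\Theta$, there is a scheme $U$ with $\Theta(S)\notin[1,n]U$, and no uniform team of $2n-1$ learners learns $\Theta(S)$ under all schemes.*

**Proof.** For item 1, add to the team from Theorem 8 a learner which always conjectures $\Gamma z$. For the black-box team, apply Proposition 7 to each of the $n$ learners, once with condition 2 and once with condition 3.

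For item 2, fix $R\in[1,n]E$ such that no team with fewer than $n$ members $E$-learns a cofinite subclass of $R$. For $n\ge2$ such a class exists by Smith's theorem and Remark 5(d). For $n=1$, take any infinite class in $E$.

Call a function or string *positive* if it has no value $0$. Let $C$ be the class of positive recursive $f$ such that, for some $j<n$, the sequence $f(0),f(1),\dots$ has a last entry of the form $3+\langle j,e\rangle$, and this $e$ is an index for $f$. By the recursion theorem, $C\ne\emptyset$. Put
$$S=C\cup\{\alpha\,0\,g:\alpha\text{ is a positive string},\ g\in R\}.$$
Then $S\in[1,n]E$. Learner $j$ follows the entries $3+\langle j,e\rangle$ until a $0$ appears. Afterwards it applies the corresponding learner for $R$ to the values after the first $0$. Now fix a recoding $\Theta$.

*Claim.* Let $f$ be positive, and let $h$ be recursive and equal to $\Theta f$ almost everywhere. Suppose that a team of $m$ learners learns $\Theta(S)$ under $\mathrm{Top}^h$, and that $\sigma$ is stabilizing on $\mathrm{Top}^h_{\Theta f}$ for $k$ of them. Then $m\ge n+k$.

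To prove the claim, choose $\ell$ above all columns of $\sigma$ and all arguments where $h$ and $\Theta f$ differ. Choose $\alpha\prec f$ from which $\Theta$ computes $(\Theta f)[\ell]$. For $g\in R$, put $\tilde g=\Theta(\alpha\,0\,g)$. Then $\mathrm{Top}^h_{\tilde g}\subseteq\mathrm{Top}^h_{\Theta f}$, with equality in the columns below $\ell$. So from $g$ we can compute a text for $\mathrm{Top}^h_{\tilde g}$ which extends $\sigma$. On it, the $k$ learners keep the hypotheses they had on $\sigma$. As $g\mapsto\tilde g$ is one-one, they succeed for at most $k$ functions $g$. The other $m-k$ learners therefore yield an $E$-team for a cofinite subclass of $R$. This proves the claim.

Take $f\in C$ and $h=\Theta f$. By Remark 5(c), the claim applies with $k=1$ to every successful team. Hence $\Theta(S)\notin[1,n]\mathrm{Top}^h$.

It remains to refute a uniform team of $2n-1$ learners. We build a recursive $h$ in stages. By the recursion theorem, the construction may use its own index, and hence the team for $\mathrm{Top}^h$. To keep every stage finite, replace each learner's answer on $\sigma$ by its last answer when it is run for $|\sigma|$ steps on the successive prefixes of $\sigma$, with default $0$. This preserves success. On a sequence $\sigma$, *rank* the learners by the time of their last mind change, earliest first, breaking ties in a fixed way.

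The construction keeps a current pair $(\alpha,\sigma)$, with $\alpha$ positive, and saved pairs $(\alpha_j,\sigma_j)$ for $1\le j<n$. Let $c(j,s)=3+\langle j,e(j,s)\rangle$, where the indices $e(j,s)$ are specified below. To *restart from $j$* at stage $s$ means the following: for $i=j,\dots,n-1$ in turn, save the current pair as $(\alpha_i,\sigma_i)$ and then append the two values $1,\,c(i,s)$ to $\alpha$.

Stage $0$ has *level* $0$. Let $\alpha$ consist of the single value $c(0,0)$, let $\sigma$ be empty, and restart from $1$. At a stage $s>0$, carry out the first of the following actions which applies, if any.

- **(A)** There is $j$ with $1\le j<n$ such that $\alpha(|\alpha_j|)=1$ and $\Theta^{-1}(\varphi_d)(|\alpha_j|)$ converges to $1$ within $s$ steps, where $d$ is the hypothesis on $\sigma_j$ of the learner with rank $j$ on $\sigma_j$. Take the least such $j$. Make $(\alpha_j\,2\,c(j,s),\ \sigma_j)$ the current pair and restart from $j+1$. The stage has level $j$.
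- **(B)** Put $g=\Theta(\alpha1^\infty)$. There is a sequence $\tau$ of length at most $2s^2$, whose data are exactly the pairs $(a,y)\in\mathrm{Top}^h_g$ with $a,y<s$, such that a learner with rank at most $n$ on $\sigma$ changes its mind between $\sigma$ and $\sigma\tau$. Fix such a $\tau$, and let $j$ be the least rank of such a learner. Replace $\sigma$ by $\sigma\tau$. Append at least one $1$ to $\alpha$, and enough of them that $\Theta$ computes $g[s]$ from $\alpha$. Call the resulting pair the *product* of the stage, and restart from $j$. The stage has level $j$.

At the end of every stage $s$, put $h(s)=\Theta(\alpha1^\infty)(s)$. Action (B) uses only values of $h$ which are already defined, so $h$ is total recursive. On input $x$, the program $e(j,s)$ waits for a stage after $s$, of type (B) and level $j+1$, whose product $(\alpha,\sigma)$ has $|\alpha|>x$. It then outputs $\alpha(x)$.

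The following statements hold by induction on the stages.

- Each saved pair is a prefix of the saved pairs with larger subscript and of the current pair.
- The data in $\sigma$ belong to $\mathrm{Top}^h_{\Theta f}$ for every $f\succ\alpha$, and likewise for the saved pairs.
- The learners with rank at most $j$ on $\sigma_j$ keep their hypotheses and their ranks from $\sigma_j$ to $\sigma$.

*Case 1: only finitely many stages act.* Let $(\alpha,\sigma)$ be the final pair and $f=\alpha1^\infty$. Then $h$ equals $\Theta f$ almost everywhere. Since (B) never applies again, $\sigma$ is stabilizing on $\mathrm{Top}^h_{\Theta f}$ for $n$ learners. The claim gives $2n-1\ge2n$, a contradiction.

*Case 2: infinitely many stages act.* Let $k+1\le n$ be the least level which occurs infinitely often, and let $s_0$ be the last stage of level at most $k$. Between any two later stages of type (A) and level $k+1$ there is one of type (B) and level $k+1$. So there are infinitely many of the latter. After $s_0$, their products form an increasing chain, because (A) then returns only to saved pairs with subscript at least $k+1$.

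Let $(f,T)$ be the union of this chain. Then $T$ is a text for $\mathrm{Top}^h_{\Theta f}$, and $e(k,s_0)$ is an index for $f$. Moreover, $c(k,s_0)$ is the last entry of $f$ of the form $3+\langle k,e\rangle$. Hence $f\in C$.

On all long enough prefixes of $T$, the learners which converge on $T$ occupy the first ranks. The holder of rank $k+1$ changes its mind at arbitrarily late points of $T$. So the converging learners are exactly those with rank $j$ on the final $\sigma_j$, for $1\le j\le k$.

Let $d$ be the hypothesis of the $j$-th of these learners and let $x=|\alpha_j|$. If $f(x)=2$, this value was set by (A), so $\Theta^{-1}(\varphi_d)(x)=1$. If $f(x)=1$, then $\Theta^{-1}(\varphi_d)(x)$ does not converge to $1$, since otherwise a stage of level at most $j$ would follow $s_0$. In both cases $\varphi_d\ne\Theta f$. So the team fails on $T$, a contradiction. □

## 7 Conclusion

Most of the dependence of function-learning on its input can be removed by one change of coordinates. After the parity recoding, a legitimate scheme can hide at most one function, and two machines fixed in advance learn any given $E$-learnable class under all schemes. This is sharp in three respects: the exception cannot be avoided, 2-local recodings do not suffice, and the result fails for uniformly r.e. presentations. Self-description is what remains if the class has to withstand all recodings, or if a single learner can only query the scheme.

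Two questions are left open. Theorem 9 characterizes input-independence up to recoding, and it would be good to have an intrinsic criterion for a class as it stands. Theorem 14 separates the uniform notion from the other two, but does not say which classes have a uniformly input-independent recoding.
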